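# Mixstrap-DE: Calibrating FDR in Differential Expression Methods at a Fixed Sample Size, with the Optimal Rate for Negative Binomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential expression (DE) analysis typically tests thousands of genes with only a few samples. Synthetic null data can calibrate the false discovery rate (FDR) of methods such as DESeq2 and edgeR, but the existing guarantee needs accurate estimates for every gene, and hence a growing sample size. We remove this requirement. We consider the negative binomial generalized linear model with a fixed number of samples, arbitrary covariates, unknown size factors, and unknown gene-specific dispersions. For bounded parameters, a majority of non-DE genes, and locally dependent genes, we construct an add-on that gives any parent method finite-sample FDR control without changing its ranking. If the design has one residual degree of freedom, the add-on asymptotically matches an oracle that knows which genes are DE. With $p$ independent genes and effects bounded away from zero, it counts the false discoveries in all of the parent's lists to within a fraction $p^{-c/\log\log p}$ of the genes. This rate is optimal up to the constant $c$, for every nonempty rejection region. Without a residual degree of freedom, consistent calibration is impossible in general. The main tool is a sharp inversion theorem for mixtures of negative binomial regressions.

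## 1 Introduction

DE analysis of RNA-seq data seeks the genes whose expression depends on a biological condition. DESeq2 [1] and edgeR [2] fit a negative binomial generalized linear model (NB-GLM) to each gene. They compensate for small samples by estimating size factors and shrinking dispersions across genes. Their FDR can nevertheless exceed its target [3].

Jiang, Wang and Li [4] proposed Nullstrap-DE, which builds on Nullstrap [5] and keeps such a "parent" method while recalibrating its threshold. It simulates a null copy of each gene from that gene's fitted parameters. Its guarantee assumes independent statistics, a minimum effect size, and uniformly accurate coefficient estimates. The last condition is verified for $n\gg\log p$ samples, with size factors and dispersions treated as known. As the authors note, experiments may have three samples per condition, and for this case they recommend an empirically tuned correction. At fixed $n$, gene-specific estimates are inconsistent however many genes are measured [6]. Whether accurate calibration is then possible at all was left open.

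The closest fixed-sample theory concerns other models. For Gaussian data, Ignatiadis and Sen [7] and Nandy, Ling and Ignatiadis [8] learn the distribution of gene variances. They obtain asymptotic FDR control and $p$-values that converge at nearly parametric rates, and [8] calls for a corresponding study of edgeR and DESeq2. Finite-sample FDR bounds are available when null data are invariant under a known group [9, 10], but unequal size factors or covariates destroy the exchangeability of counts. The permuted score test [11] is exact for an unconfounded treatment and otherwise relies on large $n$. Finite mixtures have been used to model dispersions [12], and their identifiability is known to be delicate for gamma and NB kernels [13, 14].

Here we settle the fixed-sample question for the NB-GLM. Our add-on, Mixstrap-DE, generates synthetic null genes from a fitted *distribution* of gene parameters. Its statistical ingredients have precedents: learning a distribution of nuisance parameters [15], taking a worst case over a confidence set of distributions [16, 17], and bounding false discoveries simultaneously [18]. What is new is that this worst case converges to the truth for every design with a residual degree of freedom, together with the rate at which it does so. The rate is faster than every power of $1/\log p$ and slower than every power of $1/p$. The nearly parametric Gaussian theory therefore does not carry over to counting false discoveries in the NB-GLM.

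Section 2 describes the model and the algorithm, and Section 3 states the results. Complete proofs are in the Supplementary Methods.

## 2 Methods

### 2.1 NB-GLM at a Fixed Sample Size

There are $n$ samples, $p$ genes, $K\ge2$ conditions and $d\ge0$ covariates. The count vector $Y_j\in\mathbb N^n$ of gene $j$ has independent entries
$$
Y_{ij}\sim \mathrm{NB}(\mu_{ij},\phi_j),\qquad \log\mu_{ij}=\log s_i+\alpha_j+x_i^\top\beta_j+z_i^\top\gamma_j ,
$$
with variances $\mu_{ij}+\phi_j\mu_{ij}^2$. Here $s_i$ is a size factor, $x_i\in\{0,1\}^{K-1}$ encodes the condition, and $z_i\in\mathbb R^d$. The design matrix $U=(\mathbf 1,X,Z)$ has full column rank $K+d$, leaving $n-K-d$ residual degrees of freedom.

The size factors and the gene parameters $\vartheta_j=(\alpha_j,\beta_j,\gamma_j,\log\phi_j)$ are fixed and unknown. Write $P_{s,\vartheta}$ for the law of a count vector. Let $\mathcal S_0=\{j:\beta_j=0\}$ be the non-DE genes and $\mathcal S_1$ the DE genes.

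The first assumption bounds the parameters. It imposes no mean–dispersion trend.

**Assumption 1 (Bounded parameters).** For a known $B\ge1$, all $|\log s_i|\le B$ and all $\vartheta_j\in\Theta=[-B,B]^{K+d+1}$.

A common shift of all $\beta_j$ can be absorbed into the size factors. The second assumption is the usual way to resolve this ambiguity. It allows all DE genes to change in the same direction.

**Assumption 2 (Non-DE majority).** For a known $\pi_*\in(1/2,1)$, we have $\#\mathcal S_0\ge\pi_*p$.

The third assumption allows, for example, arbitrary dependence within modules of up to $D$ genes.

**Assumption 3 (Local dependence).** For a known $D\geq1$, each $Y_j$ is pairwise independent of $Y_k$ for all but at most $D$ indices $k$, counting $j$ itself.

Given a target level $q\in(0,1)$, put
$$
\varepsilon=(D/p)^{1/4},\qquad \ell=\frac{\log(p/D)}{\log\log(p/D)} .
$$
We assume $2\varepsilon<q$; otherwise the procedure reports no genes.

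### 2.2 Mixstrap-DE Framework

A *parent method* is any rule that inspects the whole dataset and returns a scoring function $T:\mathbb N^n\to\mathbb R$. Gene $j$ receives the statistic $T(Y_j)$. For DESeq2, $T(y)$ can be the absolute Wald statistic of the count vector $y$, with the normalization and shrinkage settings frozen at their real-data values. Every method that gives equal statistics to genes with identical counts has this form. Its estimates need not be accurate.

For a region $A\subset\mathbb N^n$, let
$$
R(A)=\#\{j:Y_j\in A\},\qquad V(A)=\#\{j\in\mathcal S_0:Y_j\in A\}.
$$
The false discovery proportion (FDP) of $A$ is $V(A)/\max\{R(A),1\}$. The parent's lists correspond to the regions $A_t=\{y:T(y)\ge t\}$.

Let $\mathcal M$ be the set of pairs $M=(s,G)$ in which $|\log s_i|\le B$ and $G$ is a probability measure on $\Theta$ with $G(\beta=0)\ge\pi_*$. Define
$$
f_M=\int P_{s,\vartheta}\,dG,\qquad
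f^0_M=\int_{\{\beta=0\}} P_{s,\vartheta}\,dG,\qquad
g_M=\int P_{s,(\alpha,0,\gamma,\log\phi)}\,dG .
$$
The true pair $M^*\in\mathcal M$ consists of the true size factors and the empirical distribution of $\vartheta_1,\dots,\vartheta_p$. Let $\hat f(y)=R(\{y\})/p$ be the observed histogram. The *compatible fits* are
$$
\mathcal C=\{M\in\mathcal M:\|f_M-\hat f\|_2\le\varepsilon\},
$$
with $\mathcal C=\mathcal M$ if this set is empty.

**Definition 1 (Synthetic null data from a fitted distribution).** Given $M=(s,G)\in\mathcal C$, draw $p$ parameter vectors independently from $G$, set their condition effects to zero, and generate counts $\widetilde Y_1,\dots,\widetilde Y_p$ from the NB-GLM.

Each synthetic gene has law $g_M$. Among the draws that were already non-DE, the expected number falling in $A$ is $pf^0_M(A)$. Mixstrap-DE maximizes this number over the compatible fits.

**Algorithm 1 (Mixstrap-DE).**

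1. Run the parent method on the real data to obtain $T$.
2. Form the set $\mathcal C$ of compatible fits.
3. Bound the number of false discoveries by
$$
\overline V(A)=p\sup_{M\in\mathcal C}\Big\{f^0_M(A)+\varepsilon\sum_{y\in\mathbb N^n}\sqrt{f^0_M(y)}\Big\}.
$$
4. Let $\tau_q$ be the smallest $t\in\{T(Y_1),\dots,T(Y_p)\}$ with $\overline V(A_t)\le(q-2\varepsilon)R(A_t)$, or $\infty$ if there is none. Return $\{j:T(Y_j)\ge\tau_q\}$.

## 3 Results

### 3.1 One Residual Degree of Freedom Gives FDR Control with Oracle Power

**Theorem 1.** Under Assumptions 1–3, the following hold for every parent method.

**(a)** Mixstrap-DE satisfies $\mathrm{FDR}\le q$ and $\mathbb P(\mathrm{FDP}>q)\le2\varepsilon$.

**(b)** Suppose $n>K+d$. There are constants $c,C>0$, depending only on $(U,B,\pi_*)$, with the following property. Put
$$
\omega=C\Big\{e^{-c\ell}+\frac1p\sum_{j\in\mathcal S_1}e^{-c\ell\|\beta_j\|^2}\Big\}.
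$$
With probability at least $1-2\varepsilon$,
$$
V(A)\le\overline V(A)\le V(A)+p\,\omega\qquad\text{for all }A\subset\mathbb N^n, \tag{1}
$$
and the reported genes include every list of the parent for which $V(A_t)\le qR(A_t)-p\,\omega$.

Part (b) compares Mixstrap-DE with an oracle that sees the realized number of false discoveries in every list. No minimum effect size is required. As $p/D\to\infty$, we have $\omega\to0$ unless a nonvanishing fraction of genes have nonzero effects tending to zero. Any list containing a fixed fraction of the genes, with FDP at most a fixed $q'<q$, is then eventually reported.

If the nonzero effects are bounded away from zero and $D\le p^{1-a}$ for some $a>0$, then for large $p$,
$$
\omega\le p^{-c'/\log\log p}. \tag{2}
$$
The theorem covers paired designs, continuous confounders, and a comparison of two samples with one.

Because (1) holds for all regions, one may also optimize the ranking.

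**Corollary 1 (Optimal ranking).** In the setting of Theorem 1(b), maximize $R(A)-\overline V(A)$ over sets $A$ of observed count vectors with $\overline V(A)\le(q-2\varepsilon)R(A)$. Report the genes in a maximizer, or none if there is no such set. Then $\mathrm{FDR}\le q$. With probability at least $1-2\varepsilon$, the number of true discoveries is at least
$$
\max\{R(A)-V(A):\ V(A)\le qR(A)-p\omega\}-p\omega .
$$

A single synthetic dataset suffices for asymptotic control. Note that $g_{M^*}$ is the average law from which Nullstrap-DE would simulate if all its parameter estimates were exact.

**Corollary 2 (One synthetic dataset).** In the setting of Theorem 1(b), generate synthetic data from any $\widehat M\in\mathcal C$, and let $\widetilde V(A)=\#\{j:\widetilde Y_j\in A\}$. With probability at least $1-3\varepsilon$, for all $A$,
$$
|\widetilde V(A)-p\,g_{M^*}(A)|\le C'p\sqrt\omega,\qquad V(A)\le\widetilde V(A)+C'p\sqrt\omega .
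$$
On this event, every nonempty list accepted by the Nullstrap-DE rule $\widetilde V(A_t)\le qR(A_t)$ has $\mathrm{FDP}\le q+C'p\sqrt\omega/R(A_t)$.

### 3.2 Unknown Dispersions Rule Out Every Polynomial Rate

Fix $0<b<B$. Call a configuration *separated* if Assumptions 1 and 2 hold, all $s_i=1$, the genes are mutually independent, and $\|\beta_j\|\ge b$ for $j\in\mathcal S_1$. Even for these favorable configurations, (2) is optimal up to the constant in the exponent.

**Theorem 2.** Fix any design and any nonempty $A\subset\mathbb N^n$. There is a constant $C$ such that the following hold for all large $p$, with $\Delta_p=p^{1-C/\log\log p}$.

**(a)** For every estimator $\widehat V$, some separated configuration has
$$
\mathbb P\big(|\widehat V-V(A)|\ge\Delta_p\big)\ge1/3 .
$$

**(b)** Let $q<1/2$. Suppose that $f^0_{M_0}(A)<qf_{M_0}(A)$ for some $M_0=(\mathbf 1,G_0)$ with $G_0(\beta=0)>\pi_*$ and $G_0(0<\|\beta\|<b)=0$. Consider any rule that thresholds the parent statistic $T=\mathbb I_A$ and has $\mathbb P(\mathrm{FDP}>q)\le1/4$ on all separated configurations. On some separated configuration, with probability at least $1/2$, the rule reports no genes although $V(A)\le qR(A)-\Delta_p$.

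The condition in (b) says that $A$ is a useful rejection region for some population of genes. It holds, for example, for $A=\{y:y_1\ge t\}$ with $t$ large.

The obstruction comes from continuing the NB formula to dispersion $-1/m$. There it becomes a formal binomial law with $m$ trials, whose mixtures determine only finitely many moments. Polynomial extrapolation transfers this ambiguity to admissible dispersions.

The condition $n>K+d$ is also necessary.

**Proposition 1.** If $n=K+d$, there are $M_+,M_-\in\mathcal M$ with unit size factors such that $f_{M_+}=f_{M_-}$ but $f^0_{M_+}\ne f^0_{M_-}$. Consequently, no data-based bound satisfies (1) with probability tending to one uniformly over the model.

### 3.3 The Count Histogram Determines the Distribution of Gene Parameters

Theorem 1 rests on an inversion theorem. Use the coordinates $r=1/\phi$ and $\theta_i=e^{\xi_i}=\phi\mu_i$. With $(r)_y$ the rising factorial, the law of a gene is
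$$
P_{\xi,r}(y)=\prod_{i=1}^n\frac{(r)_{y_i}}{y_i!}\,\theta_i^{y_i}(1+\theta_i)^{-r-y_i},
\qquad \xi=\log s+U(\alpha+\log\phi,\beta,\gamma). \tag{3}
$$
If $n>K+d$, there is $v\ne0$ with $U^\top v=0$. Then $\sum_iv_i=0$, and all genes share the value $v^\top\xi=v^\top\log s$. This one constraint is enough. Write $f_Q=\int P_{\xi,r}\,dQ$.

**Theorem 3.** Let $\mathcal K=[-b_0,b_0]^n\times[r_-,r_+]$ with $b_0>0$ and $0<r_-<r_+$. Let $\Omega\subset\mathbb C^{n+1}$ be an open neighborhood of $\mathcal K$, and let $v\in\mathbb R^n$ be nonzero with $\sum_i v_i=0$. Let $Q,Q'$ be probability measures on $\mathcal K$ under each of which $v^\top\xi$ is almost surely constant; the two constants may differ. If $\|f_Q-f_{Q'}\|_\infty\le\eta$ with $0<\eta<e^{-e}$, then every bounded holomorphic $\psi$ on $\Omega$ satisfies
$$
\Big|\int\psi\,d(Q-Q')\Big|\le C\,\sup_\Omega|\psi|\;\exp\Big\{-c\,\frac{\log(1/\eta)}{\log\log(1/\eta)}\Big\},
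$$
where $c,C>0$ depend only on $(\mathcal K,\Omega,v)$.

## 4 Discussion

Calibration by synthetic null data does not require accurate estimates for individual genes. It requires the distribution of parameters across genes, and one residual degree of freedom makes that distribution learnable. The synthetic genes are scored by the same frozen function as the real genes, so they inherit any bias in the parent's normalization or shrinkage.

The results also separate the two sources of error discussed in [4]. With effects bounded away from zero, unknown size factors alone permit a polynomial rate (Remark S1). Unknown gene-specific dispersions alone do not (Theorem 2).

These are statements about what is statistically possible. The constants are not optimized, and Algorithm 1 will be very conservative at current numbers of genes. Its power guarantee concerns lists longer than order $p\omega$. Its supremum is a convex program only for fixed size factors, and we have not evaluated it numerically. The theory assumes a correct NB-GLM and excludes the Poisson boundary $\phi=0$. A practical implementation of Corollary 2 and the sharp constant in the exponent remain open.

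---

# Supplementary Material

## S1 Supplementary Methods

Constants $c,C>0$ may change from line to line, and $\mathrm i$ is the imaginary unit. For $y\in\mathbb N^n$, write $|y|=\sum_iy_i$.

We use two elementary estimates. First, on a sufficiently thin complex neighborhood of any compact set of admissible $(\xi,r)$, the ratios $|\theta_i/(1+\theta_i)|$ are bounded away from one, while $(r)_y/y!$ grows at most polynomially. Hence
$$
|P_{\xi,r}(y)|\le Ce^{-c|y|}. \tag{S1}
$$
In particular, $P_{\xi,r}(A)$ is holomorphic and bounded there, uniformly in $A$. The sums $\sum_y\sqrt{f^0_M(y)}$ and $\sum_y\sqrt{g_M(y)}$ are bounded over $\mathcal M$.

Second, let $r$ range over a compact subset of $\{\operatorname{Re}r>0\}$. Stirling's formula gives
$$
C^{-1}(1+|w|)^{-C}\le\Big|\frac{\Gamma(r+w)}{\Gamma(r)\Gamma(1+w)}\Big|\le C(1+|w|)^{C} \tag{S2}
$$
if $\operatorname{Re}w\ge0$, and also if $|\arg w|\le2\pi/3$ and $|w|$ is large.

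We also use two classical facts.

- **Two-constants theorem [19].** Suppose a function is holomorphic near a closed disc, bounded by $E$ there, and bounded by $aE$ on a diameter, with $a\le1$. Then it is bounded by $a^cE$ on the concentric disc of half the radius, for an absolute $c>0$.
- **Bernstein's theorem [20], applied in each variable.** A function that is holomorphic and bounded by one on a fixed neighborhood of a real box can be approximated on the box, within $Ce^{-cJ}$, by a polynomial of degree at most $J$ in each variable. Its truncated Chebyshev series does this, and its monomial coefficients have absolute sum at most $C^{J+1}$.

### S1.1 Proof of Theorem 3

#### Auxiliary Lemmas

Counts give direct access only to moments of integer order. Lemma 1 extends this information to complex orders.

**Lemma 1 (Interpolation from the integers).** Let $\operatorname{Re}w>0$ and let $L\ge1$ be an integer. There are numbers $c_1(w),\dots,c_L(w)$ with $\sum_k|c_k(w)|\le18^L$ such that
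$$
\Big|g(w)-\sum_{k=1}^Lc_k(w)g(k)\Big|\le\Big(\frac{|w|+1}{L}\Big)^{\operatorname{Re}w/2}
$$
for every $g$ that is holomorphic near the closed right half-plane and bounded by one on it.

*Proof.* The case $w\in\{1,\dots,L\}$ is trivial. Otherwise let $\mathcal B(z)=\prod_{k=1}^L(z-k)/(z+k)$, and integrate
$$
\frac1{2\pi\mathrm i}\,g(z)\,\frac{\mathcal B(w)}{\mathcal B(z)}\,\frac{2\operatorname{Re}w}{(z-w)(z+\bar w)}
$$
along the imaginary axis. On this axis $|\mathcal B|=1$, and the modulus of the last fraction is $2\pi$ times the Poisson kernel. The integral therefore has modulus at most $|\mathcal B(w)|$. By the residue theorem, it equals $g(w)-\sum_kc_k(w)g(k)$ up to sign, where
$$
c_k(w)=\frac{\mathcal B(w)}{(w-k)\mathcal B'(k)}\cdot\frac{2\operatorname{Re}w}{k+\bar w}.
$$
We have $|\mathcal B(w)/(w-k)|\le1/k$ and, by the multinomial theorem,
$$
k|\mathcal B'(k)|=\frac{k!\,k!\,(L-k)!}{(L+k)!}\ge3^{-(L+k)}\ge9^{-L}.
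$$
Thus $\sum_k|c_k(w)|\le2L\,9^L\le18^L$.

Finally, every factor of $\mathcal B(w)$ has modulus at most one. For $k\ge|w|$,
$$
\Big|\frac{w-k}{w+k}\Big|^2=1-\frac{4k\operatorname{Re}w}{|w+k|^2}\le e^{-\operatorname{Re}w/k}.
$$
Multiplying over $|w|\le k\le L$ gives the stated bound. ∎

Lemma 2 converts differentiation in an auxiliary variable into multiplication by functions of $r$. The argument is in the spirit of the elliptic estimates of analytic microlocal analysis [21].

**Lemma 2 (Division).** Let $\rho,N>0$, and let $k(r,z)$ be holomorphic near $\{|r-1|\le\rho N\}\times\{|z-z_0|\le N/4\}$. Suppose that on this set
$$
\partial_zk=\frac{r-1}{N}\,u\,k,\qquad\text{with $u$ holomorphic and }|u|\ge1 .
$$
Let $\nu$ be a finite signed measure with compact support in $\{|r-1|<\rho N\}$. Suppose that $|\int k(r,z)\,d\nu|\le E_1$ and $\int|k(r,z)|\,d|\nu|\le E_2$ whenever $|z-z_0|\le N/4$. Then every holomorphic $h$ bounded by one on $\{|r-1|<\rho N\}$ satisfies
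$$
\Big|\int h(r)k(r,z_0)\,d\nu\Big|\le2E_1+2^{-\lfloor\rho N/16\rfloor}E_2 .
$$

*Proof.* Let $S(z)$ be the supremum of $|\int h(r)k(r,z)\,d\nu|$ over all such $h$, so that $S\le E_2$. Fix $h$ and a point $z_1$ with $|z_1-z_0|\le N/4-4/\rho$. Put
$$
h_1(r)=\frac{N\{h(r)-h(1)\}}{(r-1)\,u(r,z_1)} .
$$
By the Schwarz lemma, $|h_1|\le2/\rho$. Moreover,
$$
\int h(r)k(r,z_1)\,d\nu=h(1)\int k(r,z_1)\,d\nu+\frac{d}{dz}\Big|_{z=z_1}\int h_1(r)k(r,z)\,d\nu .
$$
Cauchy's estimate on the circle of radius $4/\rho$ gives
$$
S(z_1)\le E_1+\tfrac12\sup_{|z-z_1|=4/\rho}S(z).
$$
Starting from $z_0$, this inequality can be iterated $\lfloor\rho N/16\rfloor$ times. ∎

#### Proof of Theorem 3

We may assume that $\|v\|_\infty=1$, that $\sup_\Omega|\psi|\le1$, and that $\eta$ is small. Let $a$ and $a'$ be the values of $v^\top\xi$ under $Q$ and $Q'$. For complex vectors $w$, define
$$
k_w(r)=\prod_{i=1}^n\frac{\Gamma(r+w_i)}{\Gamma(r)\Gamma(1+w_i)},\qquad
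H_Q(w)=\int e^{w^\top\xi}k_w(r)\,dQ,\qquad H=H_Q-H_{Q'} .
$$

**Step 1: Moments of complex order.** For $w\in\mathbb N^n$, the factorial moments of the NB law give $H_Q(w)=\sum_yf_Q(y)\prod_i\binom{y_i}{w_i}$. By (S1) and the hypothesis, $|f_Q(y)-f_{Q'}(y)|\le C\sqrt\eta\,e^{-c|y|}$. The identity $\sum_y\binom ykx^y=x^k(1-x)^{-k-1}$ then yields
$$
|H(w)|\le C^{1+|w|}\sqrt\eta\qquad(w\in\mathbb N^n). \tag{S3}
$$
Choose $L=\lfloor c_0\log(1/\eta)\rfloor$, with $c_0$ so small that $18^{nL}|H(w)|\le e^{-L}$ on $\{1,\dots,L\}^n$.

Let $e_0(z)=C_0^{-1}e^{-C_0z}(1+z)^{-C_0}$. For $C_0$ large, (S2) shows that each function
$$
z\mapsto e_0(z)\,e^{z\xi_i}\,\frac{\Gamma(r+z)}{\Gamma(r)\Gamma(1+z)}
$$
is bounded by one on the right half-plane. Apply Lemma 1 to these $n$ functions, multiply the approximations, and integrate against $Q-Q'$. If $\operatorname{Re}w_i>0$ and $|w_i|+1\le L$ for all $i$, we obtain
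$$
|H(w)|\prod_i|e_0(w_i)|\le e^{-L}+C\max_i\Big(\frac{|w_i|+1}{L}\Big)^{\operatorname{Re}w_i/2}. \tag{S4}
$$

Introduce a small number $\delta>0$, to be fixed in Step 6, and set
$$
\kappa=1+\lceil2e^{4b_0}\rceil,\qquad N=\delta L,\qquad W=\lceil\delta^2L\rceil .
$$
Until $\delta$ is fixed, the constants $c,C$ do not depend on it. Statements hold for all sufficiently small $\delta$, and for all $L$ sufficiently large given $\delta$. In particular, any fixed power of $L$ is at most $e^W$.

Call a quantity *negligible* if its modulus is at most $e^{CW}\delta^{cW}$. Since $e^{-L}\le\delta^{W/4}$, inequality (S4) shows that
$$
H(w)\text{ is negligible whenever } W/2\le\operatorname{Re}w_i\le\kappa W\text{ and }|w_i|\le2N\text{ for all }i. \tag{S5}
$$

**Step 2: The two hyperplanes nearly coincide.** Let $\Psi=\Gamma'/\Gamma$. Because $\sum_iv_i=0$,
$$
\frac d{dz}\Big|_{z=0}\log k_{W\mathbf 1+zv}(r)=\sum_iv_i\{\Psi(r+W)-\Psi(1+W)\}=0 .
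$$
It follows that
$$
\frac d{dz}\Big|_{z=0}H(W\mathbf 1+zv)=(a-a')H_Q(W\mathbf 1)+a'H(W\mathbf 1).
$$
The left side is negligible by (S5) and Cauchy's estimate on $|z|=1$. The last term is also negligible. Since $(r)_W/W!\ge\min\{r,1\}^W$, we have $H_Q(W\mathbf 1)\ge e^{-CW}$. Therefore $a-a'$ is negligible.

**Step 3: Continuation in the residual direction.** Fix $w\in\{W,\dots,\kappa W\}^n$ and let
$$
F(z)=\int e^{w^\top\xi}k_{w+zv}(r)\,d(Q-Q').
$$
On the disc $|z-\mathrm iN|\le N/2$, the function $F$ is holomorphic, and (S2) bounds the integrand by $e^{CW}$. We have
$$
H(w+zv)=e^{za}F(z)+(e^{za}-e^{za'})\int e^{w^\top\xi}k_{w+zv}(r)\,dQ' .
$$
On the vertical diameter of the disc, $|e^{za}|=1$ and $|e^{za}-e^{za'}|\le2N|a-a'|$, and (S5) applies to $w+zv$. Thus $F$ is negligible on this diameter. By the two-constants theorem, $F$ is negligible throughout $|z-\mathrm iN|\le N/4$.

**Step 4: Moments in $r$.** Let $\rho=\min\{|v_i|:v_i\ne0\}/100$. Suppose $|r-1|\le\rho N$, $|z-\mathrm iN|\le N/4$ and $t\in[0,1]$. For $v_i\ne0$, put
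$$
\zeta_i(t)=1+t(r-1)+w_i+zv_i .
$$
Then $|\zeta_i(t)-zv_i|\le2\rho N$. Consequently $|\zeta_i(t)/(zv_i)-1|\le0.03$ and $|\operatorname{Im}\zeta_i(t)|\ge|v_i|N/2$.

The factors of $k_{w+zv}(r)$ with $v_i\ne0$ therefore have no poles on this set, and the remaining factors are polynomials in $r$. Differentiation gives
$$
\partial_zk_{w+zv}(r)=\frac{r-1}N\,u(r,z)\,k_{w+zv}(r),\qquad
u(r,z)=\sum_{i:v_i\ne0}Nv_i\int_0^1\Psi'(\zeta_i(t))\,dt .
$$
Here $\Psi'(\zeta_i)=\sum_{m\ge0}(\zeta_i+m)^{-2}=1/\zeta_i+O(N^{-2})$. Each summand of $u$ thus equals $N/z$ up to a relative error of at most $0.1$. There are at least two summands and $|N/z|\ge4/5$, so $|u|\ge1$.

Apply Lemma 2 with $z_0=\mathrm iN$, with $\nu$ the $r$-marginal of $e^{w^\top\xi}(Q-Q')$, and with $h(r)=\{(r-1)/N\}^j$. By Step 3, $E_1$ is negligible and $E_2\le e^{CW}$. Also $2^{-\lfloor\rho N/16\rfloor}\le\delta^W$, because $N/W\ge1/(2\delta)$. Hence the moments
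$$
m_j=\int(r-1)^j\,\theta^w\,k_{w+\mathrm iNv}(r)\,d(Q-Q'),\qquad \theta^w=e^{w^\top\xi},
$$
satisfy $|m_j|\le N^je^{CW}\delta^{cW}$. They also satisfy the trivial bound $|m_j|\le C^je^{CW}$. The geometric mean of the two bounds gives
$$
|m_j|\le(CN)^{j/2}e^{CW}\delta^{cW}\qquad(j\ge0). \tag{S6}
$$

**Step 5: A common weight.** Let $k_*=k_{W\mathbf 1+\mathrm iNv}$, which does not depend on $w$. Since $w$ is an integer vector,
$$
\frac{k_*(r)}{k_{w+\mathrm iNv}(r)}=\prod_{i=1}^n\prod_{m=W}^{w_i-1}\frac{1+m+\mathrm iNv_i}{r+m+\mathrm iNv_i}.
$$
This rational function is bounded by $2^{n\kappa W}$ on $|r-1|\le W/2$.

Let $J=\lfloor W/\log W\rfloor$ and $0\le l\le J$. After multiplication by $(r-1)^l$, the function is still bounded by $e^{CW}$ on that disc. Its $j$th Taylor coefficient at $r=1$ is therefore at most $e^{CW}(2/W)^j$ in modulus. Integrate the Taylor series term by term and use (S6). Since $\sqrt N/W\to0$ as $L\to\infty$, the resulting geometric series is bounded. We conclude that
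$$
\int(r-1)^l\,\theta^w\,k_*(r)\,d(Q-Q')\ \text{ is negligible for all }0\le l\le J,\ w\in\{W,\dots,\kappa W\}^n. \tag{S7}
$$

**Step 6: Approximation.** In the variables $(\theta,r)$, the set $\mathcal K$ is a box. By (S2), both $k_*$ and $\psi/k_*$ are holomorphic and bounded by $L^C$ on a fixed neighborhood of it. Bernstein's theorem provides a polynomial $\Pi$ in $(\theta,r-1)$, of degree at most $J$ in each variable, with
$$
|\psi-\Pi k_*|\le L^Ce^{-cJ}\quad\text{on }\mathcal K .
$$
Its coefficients have absolute sum at most $e^{CW}$.

To remove the powers of $\theta_i$ below $W$, multiply by the polynomial
$$
\chi(\theta)=\prod_{i=1}^n\mathbb P\big\{\mathrm{Bin}\big((\kappa-1)W,\ e^{-b_0}\theta_i\big)\ge W\big\}.
$$
Its exponents in each variable lie in $[W,(\kappa-1)W]$, and its coefficients have absolute sum at most $3^{n\kappa W}$. On $\mathcal K$ the success probabilities are at least $e^{-2b_0}$. Hoeffding's inequality and the choice of $\kappa$ give $0\le1-\chi\le ne^{-W}$ there.

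Every monomial of $\chi\Pi$ is covered by (S7). Therefore
$$
\Big|\int\psi\,d(Q-Q')\Big|\le e^{CW}\delta^{cW}+2ne^{-W}+2L^Ce^{-cJ}.
$$
Now fix $\delta$ so small that the first term is at most $e^{-W}$. Then $J$ is of order $\log(1/\eta)/\log\log(1/\eta)$, and the theorem follows. ∎

### S1.2 Proofs of Theorem 1 and Its Corollaries

#### Auxiliary Lemmas

Write $f=f_{M^*}$, $f^0=f^0_{M^*}$ and $\hat f^0(y)=V(\{y\})/p$. Lemma 3 handles the sampling error.

**Lemma 3.** The event
$$
\mathcal G=\Big\{\|\hat f-f\|_2\le\varepsilon,\quad\|\hat f^0-f^0\|_1\le\varepsilon\sum_y\sqrt{f^0(y)}\Big\}
$$
has probability at least $1-2\varepsilon$.

*Proof.* The two histograms have means $f$ and $f^0$. Bound each covariance between dependent genes by the average of their variances. Assumption 3 then gives $\operatorname{Var}\hat f(y)\le\varepsilon^4f(y)$ and $\operatorname{Var}\hat f^0(y)\le\varepsilon^4f^0(y)$. Hence
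$$
\mathbb E\|\hat f-f\|_2^2\le\varepsilon^4,\qquad \mathbb E\|\hat f^0-f^0\|_1\le\varepsilon^2\sum_y\sqrt{f^0(y)} .
$$
Markov's inequality completes the proof. ∎

Lemma 4 shows that every compatible fit has nearly the correct normalization and cannot place much extra null mass in any region. Let $s$ be the true size factors, and let $\beta(\xi)$ be the condition block of $(U^\top U)^{-1}U^\top(\xi-\log s)$. By (3), this affine map returns the effect of each real gene. For another pair $M=(s',G')$, it returns the effect under $M$ plus the shift $\beta^\dagger=\beta(\log s')$.

**Lemma 4.** Suppose $n>K+d$, $M\in\mathcal M$ and $\|f_M-f\|_\infty\le2\varepsilon$. For a suitable $c>0$, put
$$
\omega_0=e^{-c\ell}+\frac1p\sum_{j\in\mathcal S_1}e^{-c\ell\|\beta_j\|^2}.
$$
Then $\|\beta^\dagger\|^2\le C\omega_0$, and $f^0_M(A)\le f^0(A)+C\omega_0$ for all $A$.

*Proof.* For bounded $p/D$, the claims hold after enlarging $C$, so assume that $p/D$ is large. Let $Q$ and $Q'$ be the laws of $(\xi,r)$ under $M^*$ and $M$. They satisfy the hypotheses of Theorem 3 with $\eta=2\varepsilon$ and a box depending only on $(U,B)$.

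For $\lambda=c_1\ell$, consider
$$
\psi_1=e^{-\lambda\|\beta(\xi)-\beta^\dagger\|^2},\qquad
\psi_2=\lambda\|\beta(\xi)\|^2e^{-\lambda\|\beta(\xi)\|^2},\qquad
\psi_3=e^{-\lambda\|\beta(\xi)\|^2}P_{\xi,r}(A).
$$
Extend the squared norms holomorphically as sums of squares. By (S1), these functions are bounded by $Ce^{C\lambda}$ on a fixed complex neighborhood of the box. For $c_1$ small enough, Theorem 3 gives
$$
\Big|\int\psi_k\,d(Q-Q')\Big|\le\zeta:=Ce^{-c\ell}\qquad(k=1,2,3),
$$
uniformly in $A$ and $M$.

Put $x=\lambda\|\beta^\dagger\|^2$ and $\Lambda=p^{-1}\sum_{j\in\mathcal S_1}e^{-\lambda\|\beta_j\|^2/2}$. The measure $Q$ gives mass at least $\pi_*$ to $\{\beta(\xi)=0\}$. The measure $Q'$ gives mass at least $\pi_*$ to $\{\beta(\xi)=\beta^\dagger\}$. The function $\psi_1$ therefore yields
$$
\pi_*\le e^{-x}+1-\pi_*+\zeta .
$$
Thus $e^{-x}\ge\pi_*-1/2$ once $\zeta\le\pi_*-1/2$.

Since $te^{-t}\le e^{-t/2}$ for $t\ge0$, the function $\psi_2$ yields $\pi_*xe^{-x}\le\Lambda+\zeta$. Hence $x\le C(\Lambda+\zeta)$, which proves the first claim.

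Finally, $\psi_3$ yields $e^{-x}f^0_M(A)\le f^0(A)+\Lambda+\zeta$. Since $1-e^{-x}\le x$, the second claim follows. ∎

#### Proof of Theorem 1

On $\mathcal G$ we have $M^*\in\mathcal C$, and so for every $A$,
$$
V(A)\le pf^0(A)+p\varepsilon\sum_y\sqrt{f^0(y)}\le\overline V(A).
$$
The selected list therefore has $\mathrm{FDP}\le q-2\varepsilon$ on $\mathcal G$, however $T$ depends on the data. Since $\mathbb P(\mathcal G^c)\le2\varepsilon$, part (a) follows.

On $\mathcal G$, every $M\in\mathcal C$ satisfies $\|f_M-f\|_\infty\le2\varepsilon$. Lemma 4 and (S1) give
$$
\overline V(A)\le pf^0(A)+Cp(\omega_0+\varepsilon)\le V(A)+C'p(\omega_0+\varepsilon).
$$
Because $p/D>16$, we have $\varepsilon\le e^{-\ell/4}$. We can thus choose the constants in $\omega$ so that $\overline V(A)\le V(A)+p\omega/2$ and $2\varepsilon\le\omega/2$. This proves (1). It also shows that
$$
V(A)\le qR(A)-p\omega\quad\Longrightarrow\quad\overline V(A)\le(q-2\varepsilon)R(A). \tag{S8}
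$$
Every nonempty list of the parent is obtained at an observed threshold, so (S8) completes part (b). ∎

#### Proofs of Corollaries 1 and 2

For Corollary 1, FDR control follows as in Theorem 1(a). By (S8), on $\mathcal G$ each competing region $A$ is feasible after restriction to the observed count vectors. By (1), the maximizer $\widehat A$ then satisfies
$$
R(\widehat A)-V(\widehat A)\ge R(\widehat A)-\overline V(\widehat A)\ge R(A)-V(A)-p\omega .
$$

For Corollary 2, work on $\mathcal G$ and use the notation of Lemma 4 with $M=\widehat M$. Then
$$
g_{M^*}(A)=\int P_{\xi-X\beta(\xi),\,r}(A)\,dQ,\qquad
g_{\widehat M}(A)=\int P_{\xi-X\beta(\xi)+X\beta^\dagger,\,r}(A)\,dQ' .
$$
By (S1), the first integrand is holomorphic and bounded on a fixed neighborhood of the box. The two integrands differ by at most $C\|\beta^\dagger\|$. Theorem 3 and Lemma 4 give $\sup_A|g_{\widehat M}(A)-g_{M^*}(A)|\le C\sqrt\omega$.

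Conditionally on the real data, the argument of Lemma 3 gives $\sup_A|\widetilde V(A)/p-g_{\widehat M}(A)|\le C\varepsilon$ with probability at least $1-\varepsilon$. This proves the first bound. The second follows from $f^0\le g_{M^*}$ and $V(A)\le pf^0(A)+Cp\varepsilon$. ∎

**Remark S1.** Suppose that all genes share one known dispersion and that $\mathcal M$ is restricted accordingly. Then (S3) directly bounds $|\int\theta^w\,d(Q-Q')|$ by $C^{1+|w|}\sqrt\eta$. Bernstein's theorem with degree $c\log(1/\eta)$ improves the rate in Theorem 3 to $\eta^c$. Theorem 1 then holds with $\ell$ replaced by $\log(p/D)$, although the size factors remain unknown.

### S1.3 Proofs of Theorem 2 and Proposition 1

Throughout this section all size factors equal one, and we write $f_G$ and $f_G^0$ for $f_{(\mathbf 1,G)}$ and $f^0_{(\mathbf 1,G)}$. Let $G_{\rm null}$ be the point mass at $\vartheta=0$.

#### Auxiliary Lemma

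As in moment-matching lower bounds [22], we obtain two priors from the positive and negative parts of one signed measure.

**Lemma 5.** Fix a nonempty $A$. For all large $p$, there are probability measures $G_\pm$ on $\Theta$, giving no mass to $\{0<\|\beta\|<b\}$, such that
$$
\|f_{G_+}-f_{G_-}\|_1\le p^{-2},\qquad f^0_{G_+}(A)-f^0_{G_-}(A)\ge p^{-C/\log\log p}.
$$

*Proof.* Let $m=\min\{|y|:y\in A\}$. At $r=-m$, formula (3) becomes
$$
P_{\xi,-m}(y)=\prod_{i=1}^n\binom m{y_i}(-\theta_i)^{y_i}(1+\theta_i)^{m-y_i}.
$$
This is a signed measure of total mass one on the finite set $\{0,\dots,m\}^n$.

For $\xi=a\mathbf 1$, which has zero condition effect, $P_{\xi,-m}(A)$ is a polynomial in $e^a$. Its lowest-order term is
$$
(-e^a)^m\sum_{y\in A,\ |y|=m}\ \prod_i\binom m{y_i}\ne0 .
$$
We can therefore choose $\xi^0=a\mathbf 1$ with $|a|<1/2$ and $P_{\xi^0,-m}(A)\ne0$.

Let $O$ be the set of vectors $U(a,\beta,\gamma)$ with $|a|<1/2$, $\|\beta\|>b$, and all entries of $(\beta,\gamma)$ in $(-B,B)$. It is nonempty and open in the column space of $U$. The map $\xi\mapsto P_{\xi,-m}$ is real-analytic with values in a finite-dimensional space. A linear functional that annihilates its values on $O$ thus annihilates its values on the whole column space. Hence $P_{\xi^0,-m}$ is a finite linear combination of values on $O$.

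Equivalently, there is a finitely supported signed measure
$$
\sigma=\delta_{\xi^0}-\sum_kc_k\delta_{\xi^k},\qquad \xi^k\in O,\qquad \int P_{\xi,-m}\,d\sigma=0 .
$$
Summing over $y$ shows that $\sigma$ has total mass zero. It does not depend on $p$.

Next we extrapolate from admissible values of $r$. Let $r_k=1+k/(2L)$ for $k=0,\dots,L$, and let $u_k$ be the value at $-m$ of the $k$th Lagrange polynomial for these nodes. Then $\sum_ku_k=1$ and
$$
\sum_k|u_k|\le\sum_k\frac{\{2L(m+2)\}^L}{k!\,(L-k)!}\le\{4e(m+2)\}^L .
$$
Suppose $F$ is entire and $|F(r)|\le Ce^{C|r|}$. For large $L$, Hermite's remainder formula gives
$$
\Big|F(-m)-\sum_ku_kF(r_k)\Big|
=\Big|\frac1{2\pi\mathrm i}\oint_{|z|=L}\frac{F(z)}{z+m}\prod_{k=0}^L\frac{-m-r_k}{z-r_k}\,dz\Big|\le(C'/L)^L. \tag{S9}
$$
This applies to $F(r)=P_{\xi,r}(E)$, uniformly in $E\subset\mathbb N^n$. Indeed, $|(r)_y|\le(|r|)_y$ implies $\sum_y|P_{\xi,r}(y)|\le\prod_i(1+\theta_i)^{2|r|}$.

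Set $\nu=\sigma\otimes\sum_ku_k\delta_{r_k}$. Its support corresponds to points of $\Theta$, since $|\log\phi|\le\log(3/2)$ and $|\alpha|\le1/2+\log(3/2)<1$. It has total mass zero, and its total variation satisfies $1\le\|\nu\|\le C^L$. By (S9),
$$
\sup_E\Big|\int P_{\xi,r}(E)\,d\nu\Big|\le(C/L)^L,\qquad
\int_{\{\beta=0\}}P_{\xi,r}(A)\,d\nu\xrightarrow[L\to\infty]{}P_{\xi^0,-m}(A)\ne0 .
$$
Take $G_\pm=2\nu^\pm/\|\nu\|$, exchanging the labels if necessary. For $L=\lceil3\log p/\log\log p\rceil$, we have $(C/L)^L=p^{-3+o(1)}$ and $C^{-L}\ge p^{-C'/\log\log p}$. The lemma follows. ∎

#### Proof of Theorem 2

**(a)** Let $w=(1-\pi_*)/2$. Draw the gene parameters independently from one of the two priors $(1-w)G_{\rm null}+wG_\pm$. Under either prior, the configuration is separated with probability $1-o(1)$. The two laws of the full dataset are within $1/p$ in total variation.

Under each prior, $V(A)$ is binomial and lies within $O_{\mathbb P}(\sqrt p)$ of its mean. By Lemma 5, the two means differ by at least $4\Delta_p$ for a suitable $C$, and $\Delta_p\gg\sqrt p$. An estimate within $\Delta_p$ of $V(A)$ would therefore identify the prior, except on an event of probability $o(1)$. So under one of the priors, the error is at least $\Delta_p$ with probability at least $1/2-o(1)$. Conditioning on the parameters gives the required separated configuration.

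**(b)** The functional $h(G)=f_G^0(A)-qf_G(A)$ is linear and bounded by one. It satisfies $h(G_0)<0<h(G_{\rm null})$. Consider the priors
$$
\widetilde G_\pm=(1-w)\{(1-t)G_0+tG_{\rm null}\}+wG_\pm .
$$
For a small fixed $w>0$, their null masses exceed $\pi_*$ by a fixed amount, and we can choose $t\in[0,1]$ so that $h(\widetilde G_+)=-h(\widetilde G_-)$. By Lemma 5, $p\,h(\widetilde G_+)\ge2\Delta_p$ for a suitable $C$. Under either prior,
$$
V(A)-qR(A)=p\,h(\widetilde G_\pm)+O_{\mathbb P}(\sqrt p).
$$

The parent has at most two nonempty lists: the genes in $A$, and all genes. Under $\widetilde G_+$, both have $\mathrm{FDP}>q$ with probability $1-o(1)$. The rule must therefore report no genes with probability at least $3/4-o(1)$. The same holds under $\widetilde G_-$, since the data laws are within $1/p$ in total variation. Under $\widetilde G_-$, however, $V(A)\le qR(A)-\Delta_p$ with probability $1-o(1)$. Conditioning on the parameters finishes the proof. ∎

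#### Proof of Proposition 1

The generating function of one count is $\mathbb E(1-t)^Y=(1+\theta t)^{-r}$, and
$$
(1+\theta\partial_\theta)(1+\theta t)^{-1}=(1+\theta t)^{-2}.
$$
This is the relation between neighboring shapes that also underlies the failure of strong identifiability in [13, 14]. It gives $P_{\xi,2}=\prod_i(1+\partial_{\xi_i})P_{\xi,1}$.

Integrate this identity over $[0,a]^n$. With $\sigma=\mathrm{Leb}|_{[0,a]}+\delta_a-\delta_0$, the signed measure
$$
\nu=\sigma^{\otimes n}\otimes\delta_1-\mathrm{Leb}|_{[0,a]^n}\otimes\delta_2
$$
satisfies $\int P_{\xi,r}\,d\nu=0$. In particular, it has total mass zero. Since $U$ is invertible, its support corresponds to points of $\Theta$ when $a>0$ is small.

The set $\{\beta=0\}$ is a proper subspace of the $\xi$-space. The restriction $\nu_0$ of $\nu$ to this set is therefore carried by $r=1$. It is nonzero because it has an atom at $\xi=0$. The binomial moments of $\int P_{\xi,1}\,d\nu_0$ are the numbers $\int\theta^w\,d\nu_0$, and these determine a compactly supported measure. Hence $\int P_{\xi,1}\,d\nu_0\ne0$.

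Normalize $\nu^\pm$ to probability measures, and mix each with $G_{\rm null}$, giving the latter weight $(1+\pi_*)/2$. This produces $M_\pm$.

Drawing genes independently from these two distributions gives identical data laws. For some $A$, the limits of $V(A)/p$ differ. In both cases Assumption 2 holds with probability tending to one, and $\omega\to0$ in probability by dominated convergence. A bound satisfying (1) would thus distinguish two identical laws, which is impossible. ∎
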